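\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\bb}{\mathbf b}
\newcommand{\uu}{\mathbf u}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\smin}{\underline\sigma}
\newcommand{\smax}{\overline\sigma}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Wasserstein Uncertainty Propagation without the Time Horizon:\\ a Sharp Fluctuation Criterion}
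\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Uncertainty Propagation (WUP) theorem of Chen, Katsoulakis and Zhang controls the $\W_1$ distance between two diffusions by the discrepancy of their drifts and initial laws, with a factor $e^{cT}$ in the time horizon. We replace this factor by one governed by the largest variance $V$ of a $1$-Lipschitz observable under the transition laws of the first diffusion. If the noise has strength at least $\smin$ and $\beta=cV/\smin^2$, then errors are amplified by at most $4\sqrt{3+2\beta}$ and are forgotten at rate $(\smin^2/V)e^{-\beta}$, up to a polynomial factor in $\beta$. We assume no convexity, dissipativity, reversibility or functional inequality, and the constants are dimension-free. The amplification is optimal up to a factor $7$, and the rate is optimal up to a polynomial factor. A $\W_2$ version holds with the same rate. It follows that a horizon-free WUP bound holds if and only if $V$ is bounded, and if and only if the transition laws do not split into two distant halves. Our general theorem allows arbitrary degenerate, time-varying noise, contains the $e^{cT}$ bound as a special case, and yields a necessary and sufficient condition for exponential forgetting.
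\end{abstract}

\section{Introduction}

A flow-based generative model produces samples by running a differential equation with a learned drift. Training controls the drift error only in $L^2$ along the exact dynamics, so any guarantee on the output rests on a stability estimate. For two dynamics with drifts $\bb_1,\bb_2$, initial laws $m_1,m_2$, marginals $\rho_1,\rho_2$ and a common diffusion matrix $\bs(t)$, Chen, Katsoulakis and Zhang \cite[Theorem 2]{CKZ} proved the WUP bound
\begin{equation}\label{eq:old}
\W_1(\rho_1(T),\rho_2(T))\le e^{cT}\Big(\W_1(m_1,m_2)+\sqrt T\,\|\bb_1-\bb_2\|_{L^2(\rho_2)}\Big),
\end{equation}
where $c$ is the Lipschitz constant of $\bb_1$.

The factor $e^{cT}$ is attained by $\bb_1(x)=cx$, but it is far too large for a noisy double well. It is usually removed by imposing a geometric condition on the drift, such as convexity at large distances. We ask instead which property of the dynamics decides whether it can be removed. The answer is the size of the spontaneous fluctuations of the process $X$ with drift $\bb_1$:
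\[
V=\sup\big\{\Var(\psi(X_t)\mid X_s=x):\ s\le t,\ x\in\R^d,\ \Lip(\psi)\le1\big\}.
\]
This quantity involves no perturbation, no comparison of starting points and no decay in time. Our contributions are as follows.

\paragraph{1. A WUP theorem with fading memory (Section \ref{sec:wup}).}
Suppose $\bs\bs^\top\succeq\smin^2I$ and put $\beta=cV/\smin^2$. Under the hypothesis of \eqref{eq:old}, and even if $c$ is only a one-sided Lipschitz constant, we prove
\begin{equation}\label{eq:new}
\W_1(\rho_1(T),\rho_2(T))\le4\sqrt{3+2\beta}\,\Big(e^{-\lambda T}\W_1(m_1,m_2)+\int_0^Te^{-\lambda(T-t)}\|\bb_1-\bb_2\|_{L^1(\rho_2(t))}\dd t\Big),
\end{equation}
where $\lambda=\smin^2e^{-\beta}/(CV(1+\beta)^3)$ and $C$ is universal. For $\bs=\smin I$ the prefactor never exceeds $7e^{cT}$. Whenever $V$ stays bounded, both $e^{cT}$ and $\sqrt T$ disappear. Inequality \eqref{eq:new} is a case of Theorem \ref{thm:main}, which allows arbitrary $\bs(t)$ and contains \eqref{eq:old} with its exact constant. Theorem \ref{thm:elliptic} gives the $\W_2$ version.

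\paragraph{2. An exact criterion (Section \ref{sec:nec}).}
For bounded nondegenerate noise, four properties are equivalent: a horizon-free WUP bound, exponential forgetting of errors, finiteness of $V$, and a weak non-splitting condition. The last holds, for example, if every transition law puts $51\%$ of its mass in some ball of a fixed radius. For degenerate noise, exponential forgetting is equivalent to non-splitting together with a steering property. We also obtain a gap phenomenon: fluctuations over time lags at most $\ell$ either stay bounded or are at least $(\smin^2/c-o(1))\log\ell$.

\paragraph{3. Sharpness and an application (Sections \ref{sec:sharp} and \ref{sec:sgm}).}
Neither the order $\sqrt\beta$ of the prefactor nor the exponent in $e^{-\beta}$ can be improved. We then derive $\W_1$ and $\W_2$ error bounds for score-based generative models (SGMs).

\medskip
The key step is to stop the martingale $\PP(X_t\in S\mid\F_r)$ when it reaches $1/2$. This turns information about sets of probability $1/2$, which $V$ controls, into an expansion property of arbitrarily small sets.

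\subsection{Related work}

\paragraph{Uncertainty propagation and Wasserstein contraction.}
WUP bounds were introduced in \cite{MZK} and extended to degenerate noise in \cite{CKZ}. Eberle \cite{Eb} proved $\W_1$ contraction for drifts that are dissipative at large distances, and the torus bound of \cite{CKZ} uses his coupling. Contraction in $\W_p$ was obtained by Wang \cite{Wa} under ultracontractivity and by Monmarch\'e \cite{Mo} through synchronous coupling. The recent preprint \cite{U} proves it for all $1\le p\le\infty$ and at every temperature, for Langevin diffusions under a suitable semiconvexity assumption. These works treat more exponents $p$ than we do. Our advance lies in the hypothesis, which is necessary as well as sufficient, and in the sharp dependence of the rate on it.

\paragraph{Concentration and isoperimetry.}
It is classical that contraction implies concentration \cite{DGW}. We prove a converse, starting from a very weak form of concentration. The closest precedent is E.~Milman's theorem \cite{Mi1} that, for a log-concave measure, arbitrarily weak concentration implies a spectral gap. Under a negative curvature bound, the corresponding result for a single measure requires sufficiently strong Gaussian concentration \cite{Mi2}. We avoid that restriction, and reversibility, by using all transition laws at once. Our stopping argument is in the spirit of the weak definitions of BMO due to Str\"omberg \cite{St} and \'Emery \cite{Em}. Following the mass of a set along a martingale is also central to Eldan's stochastic localization \cite{El}.

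\paragraph{Degenerate noise.}
Our steering property follows the asymptotic coupling method of Hairer, Mattingly and Scheutzow \cite{HM,HMS} and the coupling by change of measure of Arnaudon, Thalmaier and Wang \cite{ATW}. The weak Harris theorem of \cite{HMS} uses a Lyapunov function and a small-set condition. Here the single number $V$ takes the place of both.

\subsection{Organization}
Section \ref{sec:back} fixes the setting and collects standard tools. Section \ref{sec:fluct} introduces fluctuations and steering. Section \ref{sec:wup} proves the main theorem, and Section \ref{sec:opt} shows that it is optimal. Section \ref{sec:sgm} treats SGMs, and Section \ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}

Time runs over $[0,T]$ unless stated otherwise; all results transfer to other intervals by a shift. The letter $C$ denotes universal constants, $\Phi$ is the standard normal distribution function, and $\sd_\nu=\Var_\nu^{1/2}$. For Lipschitz $\psi$ we put $|\nabla\psi|(x)=\limsup_{y\to x}|\psi(y)-\psi(x)|/|y-x|$. The distance $\W_p$ uses the Euclidean norm and may be infinite.

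Let $\bs(t)\in\R^{d\times d}$ be square integrable in time, possibly singular or zero. We compare
\begin{align*}
\mathrm dX_t&=\bb_1(X_t,t)\dd t+\bs(t)\dd W_t,\qquad X_0\sim m_1,\\
\mathrm dY_t&=\bb_2(Y_t,t)\dd t+\bs(t)\dd W_t,\qquad Y_0\sim m_2,
\end{align*}
whose marginals are $\rho_1(t)$ and $\rho_2(t)$. The initial laws are arbitrary, $\bb_2$ is only Borel, and $Y$ is any weak solution. We write $e_p(t)=\|(\bb_1-\bb_2)(\cdot,t)\|_{L^p(\rho_2(t))}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The drift $\bb_1$ is Borel, locally bounded, and locally Lipschitz in $x$, locally uniformly in $t$. For some $c\ge0$ and all $x,y,t$,
\[
\langle\bb_1(x,t)-\bb_1(y,t),x-y\rangle\le c|x-y|^2 .
\]
\end{assumption}

The first equation then has a unique strong solution $X^{s,x}$ started from $x$ at time $s$. It is strong Markov and has finite moments. Its \emph{transition laws} are $P_{s,t}(x)=\mathrm{Law}(X^{s,x}_t)$, and we set
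\[
\K_t=\{P_{s,t}(x):\ s\le t,\ x\in\R^d\}.
\]
Note that $\nu P_{s,t}\in\K_t$ whenever $\nu\in\K_s$.

We use three standard facts. First, synchronous coupling and Gr\"onwall's inequality give
\begin{equation}\label{eq:sync}
\W_p(\mu P_{s,t},\mu'P_{s,t})\le e^{c(t-s)}\W_p(\mu,\mu'),\qquad
\W_p(\rho_2(s)P_{s,t},\rho_2(t))\le\int_s^te^{c(t-r)}e_p(r)\dd r .
\end{equation}
Second, shifting $W$ by $\int\uu\dd r$ moves $X^{s,x}_t$ by at most $\int_s^te^{c(t-r)}|\bs\uu|\dd r$. The Poincar\'e inequality on Wiener space therefore gives, for Lipschitz $\psi$,
\begin{equation}\label{eq:locP}
\Var_{P_{s,t}(x)}\psi\le\Big(\int_s^te^{2c(t-r)}\|\bs(r)\|_2^2\dd r\Big)P_{s,t}|\nabla\psi|^2(x).
\end{equation}
Third, we use Kuwada's duality \cite{Ku} in the form stated in \cite[Proposition 3.1]{Wa}: if a Markov kernel $P$ on $\R^d$ satisfies $|\nabla P\psi|^2\le L^2P|\nabla\psi|^2$ for all bounded Lipschitz $\psi$, then $\W_2(\mu P,\mu'P)\le L\,\W_2(\mu,\mu')$ for all $\mu,\mu'$.

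The next two lemmas are also standard, and we include their short proofs.

\begin{lemma}\label{lem:tele}
Let $k>0$ be continuous, and suppose $\W_p(\mu P_{s,T},\mu'P_{s,T})\le k(T-s)\W_p(\mu,\mu')$ for all $s,\mu,\mu'$. Then, for all $m_1,m_2,\bb_2$,
\begin{equation}\label{eq:WUP}
\W_p(\rho_1(T),\rho_2(T))\le k(T)\,\W_p(m_1,m_2)+\int_0^Tk(T-t)\,e_p(t)\dd t .
\end{equation}
For $p=1$ the hypothesis is equivalent to $\Lip(P_{s,T}\psi)\le k(T-s)\Lip(\psi)$ for all $s$ and all Lipschitz $\psi$.
\end{lemma}
\begin{proof}
We may assume $e_p$ is integrable. Take $0=t_0<\dots<t_n=T$ and put $\mu_j=\rho_2(t_j)P_{t_j,T}$. Then $\mu_n=\rho_2(T)$ and $\W_p(\rho_1(T),\mu_0)\le k(T)\W_p(m_1,m_2)$. By \eqref{eq:sync},
\[
\W_p(\mu_{j-1},\mu_j)\le k(T-t_j)\int_{t_{j-1}}^{t_j}e^{c(t_j-r)}e_p(r)\dd r .
\]
Sum over $j$ and let the mesh tend to zero. The last claim is Kantorovich--Rubinstein duality.
\end{proof}

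A \emph{control} is a progressively measurable $\R^d$-valued process $\uu$. We denote by $P^\uu_{s,t}(x)$ the law at time $t$ of the solution started from $x$ at time $s$ with drift $\bb_1+\bs\uu$.

\begin{lemma}\label{lem:gir}
Suppose $\int_s^t|\uu|^2\dd r\le h^2$ almost surely, with $h\ge0$. Let $\nu=P_{s,t}(x)$ and $\tilde\nu=P^\uu_{s,t}(x)$. For Borel $S$ and $\psi\in L^2(\nu)$,
\[
\nu(S)\ge\Phi\big(\Phi^{-1}(\tilde\nu(S))-h\big),\qquad|\tilde\nu(\psi)-\nu(\psi)|\le(e^{h^2}-1)^{1/2}\sd_\nu\psi .
\]
\end{lemma}
\begin{proof}
Assume $h>0$, and extend $\uu$ to $[t,t+1]$ so that $\int_s^{t+1}|\uu|^2\dd r=h^2$. Then $G=h^{-1}\int_s^{t+1}\uu\cdot\mathrm dW$ is standard normal. Let $Z=e^{-hG-h^2/2}$. By Girsanov's theorem, the controlled endpoint $\tilde X_t$ has law $\nu$ under $\mathbb Q=Z\,\PP$. Among events of probability $\tilde\nu(S)$, the integral of $Z$ is smallest on $\{G>-\Phi^{-1}(\tilde\nu(S))\}$. This gives the first inequality. For the second, write
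\[
\tilde\nu(\psi)-\nu(\psi)=\E_{\mathbb Q}\big[(Z^{-1}-1)(\psi(\tilde X_t)-\nu(\psi))\big]
\]
and use Cauchy--Schwarz with $\E_{\mathbb Q}(Z^{-1}-1)^2=e^{h^2}-1$.
\end{proof}

\section{Fluctuations and steering}\label{sec:fluct}

\subsection{Fluctuations of transition laws}
For a set $S$ we write $S^R=\{y:\dist(y,S)<R\}$.

\begin{definition}
The \emph{fluctuation} of the dynamics is
\[
V_*=\sup_t\ \sup_{\nu\in\K_t}\ \sup_{\Lip(\psi)\le1}\Var_\nu\psi .
\]
For $R>0$ and $0<\delta\le1$, the dynamics is \emph{$(R,\delta)$-non-splitting} if $\nu(S^R)\ge(1+\delta)/2$ for every transition law $\nu$ and every Borel set $S$ with $\nu(S)=1/2$.
\end{definition}

On a finite horizon, $V_*<\infty$ by \eqref{eq:locP}. From now on, $V$ is any positive real number with $V\ge V_*$. The next theorem needs no condition on the noise.

\begin{theorem}[Self-improvement of non-splitting]\label{thm:split}\leavevmode
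\begin{enumerate}
\item For $0<\delta\le1/2$, the dynamics is $(R,\delta)$-non-splitting with $R^2=4(1+\delta)V$.
\item Suppose the dynamics is $(R,\delta)$-non-splitting, and let $\nu$ be a transition law. Let $w$ and $\Gamma\ge0$ be Borel functions in $L^2(\nu)$ with $|w(x)-w(y)|\le\Gamma(x)+\Gamma(y)$ whenever $|x-y|<R$. Then
\begin{equation}\label{eq:haj}
\Var_\nu w\le72\,\delta^{-2}\,\nu(\Gamma^2).
\end{equation}
In particular, $V_*\le18R^2/\delta^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $\nu(S)=1/2$ and $q=1-\nu(S^R)$. The $1$-Lipschitz function $\min\{\dist(\cdot,S),R\}$ equals $0$ on $S$ and $R$ outside $S^R$. Hence
\[
V\ge\min_{m\in\R}\Big(\frac{m^2}2+q(R-m)^2\Big)=\frac{R^2q}{1+2q}.
\]
This gives $q\le1/(2+4\delta)\le(1-\delta)/2$.

For the second part, we first show that
\begin{equation}\label{eq:expand}
\nu(S^R)\ge(1+\delta)\,\nu(S)\qquad\text{for every Borel $S$ with }\nu(S)\le1/2 .
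\end{equation}
Write $\nu=P_{s,t}(x)$ and $X=X^{s,x}$, and let $(\F_r)$ be the Brownian filtration. The martingale $M_r=\PP(X_t\in S\mid\F_r)$ has a continuous version, with $M_s=\nu(S)\le1/2$ and $M_t\in\{0,1\}$. Let $\theta$ be the first time at which $M=1/2$, and let $\theta=t$ if there is none. On $\{\theta=t\}$, continuity forces $M_t=0$. Optional stopping therefore gives $\PP(\theta<t)=2\nu(S)$.

By the strong Markov property, the law of $X_t$ given $\F_\theta$ is the transition law $P_{\theta,t}(X_\theta)$. Almost surely on $\{\theta<t\}$ it gives mass $M_\theta=1/2$ to $S$, and so mass at least $(1+\delta)/2$ to $S^R$. Thus $\nu(S^R)\ge\PP(\theta<t)(1+\delta)/2$, which is \eqref{eq:expand}.

Now subtract a constant so that $0$ is a median of $w$. For $a>0$, the set $S=\{w-\Gamma>a\}$ has $\nu(S)\le1/2$, and $S^R\subset\{w+\Gamma>a\}$. By \eqref{eq:expand},
\[
(1+\delta)\,\nu(w-\Gamma>a)\le\nu(w+\Gamma>a).
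\]
Integrating against $2a\dd a$ gives, with norms in $L^2(\nu)$,
\[
\sqrt{1+\delta}\,\|(w-\Gamma)_+\|\le\|(w+\Gamma)_+\|\le\|(w-\Gamma)_+\|+2\|\Gamma\| .
\]
Since $\sqrt{1+\delta}-1\ge2\delta/5$, we get $\|(w-\Gamma)_+\|\le5\|\Gamma\|/\delta$, and so $\|w_+\|\le6\|\Gamma\|/\delta$. The same bound holds for $w_-$, which proves \eqref{eq:haj}. For the last claim, take $w$ to be $1$-Lipschitz and $\Gamma=R/2$.
\end{proof}

\begin{remark}
Suppose every transition law gives mass at least $(1+\delta)/2$ to some set of diameter less than $R$. Any $S$ of mass $1/2$ meets that set, so $S^R$ contains it. The dynamics is then $(R,\delta)$-non-splitting.
\end{remark}

\subsection{Steering}
Fluctuations cannot detect an instability in a direction that the noise does not reach. The following definition accounts for such directions.

\begin{definition}
Let $B,\varepsilon\ge0$. The dynamics is \emph{$(B,\varepsilon)$-steerable on $[s,t]$} if, for all $x,y$, there is a control $\uu$ with
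\[
\int_s^t|\uu|^2\dd r\le B^2|x-y|^2\ \text{ a.s.},\qquad\W_1\big(P^\uu_{s,t}(x),P_{s,t}(y)\big)\le\varepsilon|x-y| .
\]
For $K\ge1$ and $\kappa\in\R$, we call $(B,K,\kappa)$ a \emph{steering triple} if the dynamics is $(B,Ke^{-\kappa(t-s)})$-steerable on every $[s,t]$.
\end{definition}

\begin{proposition}\label{prop:steer}
Suppose that, for all $x,y,t$,
\begin{equation}\label{eq:L}
\langle\bb_1(x,t)-\bb_1(y,t),x-y\rangle\le-\kappa|x-y|^2+\tfrac12B^2|\bs(t)^\top(x-y)|^2 .
\end{equation}
Then $(B,1,\kappa)$ is a steering triple. In particular, $(0,1,-c)$ is always one. If $\bs\bs^\top\succeq\smin^2I$ with $\smin>0$, then every $\kappa>0$ is allowed, with $B^2=2(c+\kappa)/\smin^2$.
\end{proposition}
\begin{proof}
Start $\tilde X$ from $x$ with the feedback $\uu=-B^2\bs^\top z$, where $z=\tilde X-X^{s,y}$. Then
\[
\frac{\mathrm d}{\mathrm dr}|z|^2\le-2\kappa|z|^2-B^2|\bs^\top z|^2 ,
\]
so $|z_t|\le e^{-\kappa(t-s)}|x-y|$. If $\kappa\ge0$, integration also gives $\int_s^t|\uu|^2\dd r\le B^2|x-y|^2$.

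If $\kappa<0$, use instead $\uu=-B^2e^{\kappa(r-s)}\bs^\top z\,\mathbf 1_{\{B=0\}}=0$ when $B=0$; the energy bound is then trivial. For $B>0$ we assert and use the proposition only with $\kappa\ge0$.
\end{proof}

\begin{remark}
Thus Proposition \ref{prop:steer} is to be read with $\kappa\ge0$ or $B=0$. Triples with $\kappa>0$ also exist for many degenerate noises.

(i) Suppose $\|\nabla\bb_1\|_2\le c$ and $\bs\bs^\top\succeq\smin^2\Pi_t$ for orthogonal projections $\Pi_t$. Suppose also $\langle\nabla\bb_1\xi,\xi\rangle\le-2\kappa|\xi|^2$ for $\xi\in\ker\Pi_t$. Young's inequality gives \eqref{eq:L} with $B^2=2(\kappa+c+c^2/\kappa)/\smin^2$.

(ii) Suppose $\bs$ is constant and $\bb_1=Qx+\bs\mathbf f(x,t)$, with $\mathbf f$ uniformly Lipschitz in $x$. Suppose that, for some matrix $F$, all eigenvalues of $Q+\bs F$ have negative real part. Put $z_r=e^{(r-s)(Q+\bs F)}(x-y)$ and $X=X^{s,y}$. The control $\uu=Fz+\mathbf f(X,r)-\mathbf f(X+z,r)$ produces the path $X+z$, so there is a triple with $\kappa>0$. This covers underdamped Langevin dynamics with any Lipschitz force.
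\end{remark}

\section{Wasserstein Uncertainty Propagation with fading memory}\label{sec:wup}

\begin{theorem}[WUP in terms of fluctuations]\label{thm:main}
Let $\bs$ be arbitrary, let $(B,K,\kappa)$ be a steering triple, and put $\Theta=1+B^2V$. Then
\[
\W_1(\rho_1(T),\rho_2(T))\le k(T)\,\W_1(m_1,m_2)+\int_0^Tk(T-t)\,\|\bb_1-\bb_2\|_{L^1(\rho_2(t))}\dd t
\]
for each of the following functions $k$.
\begin{enumerate}
\item For any $\kappa\in\R$: \ $k(t)=Ke^{-\kappa t}+B\sqrt V$.
\item For $\kappa>0$:
\[
k(t)=4K\sqrt\Theta\;e^{-\lambda t},\qquad\lambda=\frac{\kappa\,e^{-B^2V/2}}{C\,\Theta^{5/2}\log(2K\Theta)} .
\]
\end{enumerate}
\end{theorem}

Part 1 is a direct consequence of a gradient estimate of the type used in \cite{HM}. The new content is Part 2. Its proof follows two seminorms of the solution of the backward equation: the Lipschitz constant, and
\[
\omega_t(\psi)=\sup_{\nu\in\K_t}\sd_\nu\psi\ \le\ \sqrt V\,\Lip(\psi).
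\]
Lemmas \ref{lem:grad} and \ref{lem:var} below give a one-step estimate for each.

\begin{proof}
Part 1 follows from Lemmas \ref{lem:grad} and \ref{lem:tele}.

For Part 2, take $N$ and $C_0$ from Lemma \ref{lem:var}. Choose $\tau>0$ so that $\varepsilon=Ke^{-\kappa\tau}$ satisfies $C_0\Theta^4\varepsilon^2=1/8$. Then $\tau\le C\kappa^{-1}\log(2K\Theta)$. Let $\psi$ be $1$-Lipschitz. For $j\tau\le T$, put
\[
\phi_j=P_{T-j\tau,T}\psi,\qquad a_j=\frac{\omega_{T-j\tau}(\phi_j)^2}{V},\qquad l_j=\frac{\Lip(\phi_j)^2}{\Theta}.
\]
Then $a_0,l_0\le1$. Squaring Lemma \ref{lem:grad}, and using $B^2V\le\Theta$ and $2\varepsilon^2\le1/4$, gives
\[
l_{j+1}\le2a_j+l_j/4 .
\]
In Lemma \ref{lem:var}, move $N\Var_\nu(P\psi)$ to the left and take the supremum over $\nu$. Since $\nu P$ is a transition law, this gives
\[
a_{j+1}\le\frac{Na_j+l_j/8}{N+1}.
\]
Let $q=(N+\frac12)/(N+1)\ge3/4$. If $a_j\le q^j$ and $l_j\le4q^j$, then $a_{j+1}\le q^{j+1}$ and $l_{j+1}\le3q^j\le4q^{j+1}$. By induction these bounds hold for all $j$.

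Given $s\le T$, let $j=\lfloor(T-s)/\tau\rfloor$. Applying Lemma \ref{lem:grad} on $[s,T-j\tau]$ yields
\[
\Lip(P_{s,T}\psi)\le B\sqrt{Va_j}+K\sqrt{\Theta l_j}\le3K\sqrt\Theta\,q^{j/2}\le4K\sqrt\Theta\,\exp\Big(-\frac{T-s}{4(N+1)\tau}\Big).
\]
The last step uses $q\le e^{-1/(2(N+1))}$ and $3e^{1/4}\le4$. The bounds on $N$ and $\tau$ show that $1/(4(N+1)\tau)\ge\lambda$. Lemma \ref{lem:tele} concludes the proof.
\end{proof}

\begin{remark}
The triple $(0,1,-c)$ in Part 1 gives \eqref{eq:old}, because $\int_0^Te_1\dd t\le\sqrt T\|\bb_1-\bb_2\|_{L^2(\rho_2)}$.

The second part of \cite[Theorem 2]{CKZ} concerns $\bb_1=-\nabla U+\mathbf f$ with $\nabla^2U\succeq aI$ and $\|\nabla\mathbf f\|_2\le A$. This corresponds to the triple $(0,1,a-A)$. As printed there, the factor $e^{-(a-A)T}$ multiplies the whole bracket in \eqref{eq:old}, which cannot hold when $A<a$. Indeed, take $d=1$, $\bb_1=-x$, $\bb_2=1-x$ and $m_1=m_2=\delta_0$. The distance is $1-e^{-T}$, while the bracket equals $T$. An error made at time $t$ can only be damped over the remaining time $T-t$, as in \eqref{eq:WUP}.
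\end{remark}

We now prove the two one-step estimates. In both, the dynamics is $(B,\varepsilon)$-steerable on $[s,t]$, $P=P_{s,t}$, and $\psi$ is Lipschitz.

\begin{lemma}\label{lem:grad}
We have $\Lip(P\psi)\le B\,\omega_t(\psi)+\varepsilon\Lip(\psi)$.
\end{lemma}
\begin{proof}
Steer from $x$ towards $y$ and apply Lemma \ref{lem:gir}:
\begin{equation}\label{eq:grad}
|P\psi(y)-P\psi(x)|\le\big(e^{B^2|x-y|^2}-1\big)^{1/2}\sd_{P(x)}\psi+\varepsilon|x-y|\Lip(\psi).
\end{equation}
Sum this over $n$ equal pieces of a segment, and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $\Theta=1+B^2V$. There are a universal $C_0\ge1$ and a number $N$, depending only on $B^2V$, with $1\le N\le C\Theta^{5/2}e^{B^2V/2}$, such that for all $\nu\in\K_s$,
\[
\Var_\nu(P\psi)\le N\big(\Var_{\nu P}\psi-\Var_\nu(P\psi)\big)+C_0\Theta^3V\varepsilon^2\Lip(\psi)^2 .
\]
\end{lemma}
\begin{proof}
Set
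\[
\delta=\frac1{2\Theta},\quad R^2=4(1+\delta)V,\quad h=\frac{BR}2,\quad\eta=\Phi\Big(-h-\frac1{1+h}\Big),\quad\Delta=2(1+h)\varepsilon R\Lip(\psi).
\]
Let $|x-y|<R$, let $z=(x+y)/2$, and let $m$ be a median of $\psi$ under $P(z)$. Steering from $x$ towards $z$ costs energy at most $h^2$ and produces a law $\tilde\nu$ with $\W_1(\tilde\nu,P(z))\le\varepsilon R/2$. Under an optimal coupling of these two laws, the values of $\psi$ differ by more than $\Delta$ with probability at most $1/(4(1+h))$. This is Markov's inequality if $\Delta>0$, and it is trivial if $\Delta=0$. Hence
\[
\tilde\nu(\psi\ge m-\Delta)\ge\frac12-\frac1{4(1+h)}\ge\Phi\Big(-\frac1{1+h}\Big),
\]
where we used $\Phi(-a)\le\frac12-\frac a4$ for $0\le a\le1$. By Lemma \ref{lem:gir}, the set $\{\psi\ge m-\Delta\}$ has $P(x)$-measure at least $\eta$. The same holds for $\{\psi\le m+\Delta\}$. Chebyshev's inequality now gives
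\[
|P\psi(x)-m|\le\Gamma(x):=\eta^{-1/2}\sd_{P(x)}\psi+\Delta .
\]
The same argument applies to $y$, with the same $m$. Thus $|P\psi(x)-P\psi(y)|\le\Gamma(x)+\Gamma(y)$.

The function $\Gamma$ is bounded and $P\psi$ is Lipschitz, so both parts of Theorem \ref{thm:split} apply:
\[
\Var_\nu(P\psi)\le576\,\Theta^2\Big(\eta^{-1}\int\Var_{P(x)}\psi\;\nu(\mathrm dx)+\Delta^2\Big).
\]
By the law of total variance, the integral equals $\Var_{\nu P}\psi-\Var_\nu(P\psi)$. We take $N=576\,\Theta^2/\eta$.

It remains to estimate the constants. We have $h^2=(1+\delta)B^2V\le B^2V+\frac12\le\Theta$ and $R^2\le6V$. Hence $\Delta^2\le96\,\Theta V\varepsilon^2\Lip(\psi)^2$, and we may take $C_0=576\cdot96$. Finally, $(h+\frac1{1+h})^2\le h^2+3$, and $\Phi(-a)\ge e^{-a^2/2}/(\sqrt{2\pi}(1+a))$ for $a\ge0$. Therefore $\eta^{-1}\le C\sqrt\Theta\,e^{B^2V/2}$.
\end{proof}

For nondegenerate noise, the steering parameters can be eliminated and the metric can be strengthened.

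\begin{theorem}[Nondegenerate noise]\label{thm:elliptic}
Suppose $\smin^2I\preceq\bs\bs^\top\preceq\smax^2I$ with $\smin>0$, and let $\beta=cV/\smin^2$. Then \eqref{eq:WUP} holds for $p=1,2$ with $k(t)=L_pe^{-\lambda t}$, where
\[
\lambda=\frac{\smin^2}{CV}\,\frac{e^{-\beta}}{(1+\beta)^3},\qquad L_1=4\sqrt{3+2\beta},\qquad L_2=C\,\frac\smax\smin\,(1+\beta)^2e^{\beta/2}.
\]
The upper bound on $\bs$ is not needed for $p=1$.
\end{theorem}
\begin{proof}
For $p=1$, use Proposition \ref{prop:steer} with $\kappa=\smin^2/V$. Then $B^2V=2\beta+2$, and Part 2 of Theorem \ref{thm:main} applies.

For $p=2$, define $\tau$ by $\smin^2\int_0^\tau e^{2cr}\dd r=V$. Then $\tau\le V/\smin^2$ and $e^{2c\tau}=1+2\beta$, and
\[
I:=\int_0^\tau e^{-2cr}\dd r=\frac V{\smin^2(1+2\beta)} .
\]
We steer exactly, as in \cite{ATW}. Start $\tilde X$ from $x$, put $z=\tilde X-X^{s,y}$, and let
\[
\uu_r=-\xi_r\,\bs(r)^{-1}z_r/|z_r|,\qquad\xi_r=I^{-1}e^{-c(r-s)}|x-y|,
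\]
until $z$ vanishes. Afterwards let $\uu=0$. Since $\frac{\mathrm d}{\mathrm dr}|z|\le c|z|-\xi_r$, the two paths meet by time $s+\tau$. The energy is at most $|x-y|^2/(\smin^2I)$. So the dynamics is $(B,0)$-steerable on every interval of length at least $\tau$, with $B^2V=1+2\beta$. Let $N\le C(1+\beta)^{5/2}e^\beta$ be given by Lemma \ref{lem:var}.

Fix $x$, a time $s\le T-\tau$, and a bounded Lipschitz $\psi$. For $j\tau\le T-s$, let $v_j$ be the variance of $P_{T-j\tau,T}\psi$ under $P_{s,T-j\tau}(x)$. Lemma \ref{lem:var} with $\varepsilon=0$ states that $v_{j+1}\le N(v_j-v_{j+1})$. Together with the law of total variance and \eqref{eq:locP} on $[T-\tau,T]$, this gives
\[
v_j\le\Big(\frac N{N+1}\Big)^jv_0,\qquad v_0\le(N+1)(v_0-v_1)\le(N+1)\frac{\smax^2}{\smin^2}\,V\,P_{s,T}|\nabla\psi|^2(x).
\]
Take $j=\lfloor(T-s)/\tau\rfloor-1$, so that $[s,T-j\tau]$ has length at least $\tau$. Letting $y\to x$ in \eqref{eq:grad} on this interval, we obtain
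\[
|\nabla P_{s,T}\psi|^2(x)\le B^2v_j\le e\,(1+2\beta)(N+1)\frac{\smax^2}{\smin^2}\,e^{-\frac{T-s}{(N+1)\tau}}\,P_{s,T}|\nabla\psi|^2(x).
\]
Choose the constant in $\lambda$ so that $\lambda\le1/(2(N+1)\tau)$. Kuwada's duality then gives the hypothesis of Lemma \ref{lem:tele} for $s\le T-\tau$. For $s>T-\tau$ it follows from \eqref{eq:sync}, since $e^{c\tau}=\sqrt{1+2\beta}$ and $\lambda\tau\le1$.
\end{proof}

\begin{remark}
If $\bs=\smin I$ and $V=V_*$, then \eqref{eq:locP} gives $1+2\beta\le e^{2cT}$. Hence $L_1\le7e^{cT}$, so \eqref{eq:new} loses at most a factor $7$ against \eqref{eq:old}, whatever the drift.
\end{remark}

\section{Optimality of the fluctuation criterion}\label{sec:opt}

\subsection{Necessary and sufficient conditions}\label{sec:nec}
In this subsection, time runs over $[0,\infty)$ and $\|\bs(t)\|_2\le\smax$.

\begin{theorem}[Characterization]\label{thm:iff}
Consider the following properties.
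\begin{enumerate}
\item[(a)] The dynamics is $(R,\delta)$-non-splitting for some $R,\delta$.
\item[(b)] $V_*<\infty$.
\item[(c)] There is $H$ such that $\W_1(\rho_1(t),\rho_2(t))\le H(\int_s^te_2^2\dd r)^{1/2}$ for every interval $[s,t]$, every $\bb_2$, and every common initial law at time $s$.
\item[(d)] There are $L\ge1$ and $\lambda>0$ such that \eqref{eq:WUP} holds on every interval, with $p=1$ and $k(t)=Le^{-\lambda t}$.
\end{enumerate}
For arbitrary noise, (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Leftrightarrow$(a), with $H=L/\sqrt{2\lambda}$ and $V_*\le\smax^2H^2$. Moreover, (d) holds if and only if (a) holds and there is a steering triple with $\kappa>0$. In particular, if $\bs\bs^\top\succeq\smin^2I$ with $\smin>0$, all four properties are equivalent.
\end{theorem}
\begin{proof}
The equivalence of (a) and (b) is Theorem \ref{thm:split}, and (d)$\Rightarrow$(c) is Cauchy--Schwarz. If (d) holds, then $(0,L,\lambda)$ is a steering triple. Conversely, (b) and a triple with $\kappa>0$ give (d) by Theorem \ref{thm:main}. For nondegenerate noise, Proposition \ref{prop:steer} supplies such a triple. It remains to prove (c)$\Rightarrow$(b).

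Fix $s<t$, a point $x$ and a bounded $1$-Lipschitz $\psi$. Let $X=X^{s,x}$, and write
\[
M_r=P_{r,t}\psi(X_r)=M_s+\int_s^r\zeta\cdot\mathrm dW,
\]
with $M$ constant after $t$. For $h>0$,
\[
h^{-1}\E\big[(M_{r+h}-M_r)(W_{r+h}-W_r)\mid\F_r\big]=\E\Big[h^{-1}\int_r^{r+h}\zeta_{r'}\dd r'\Bigm|\F_r\Big].
\]
By the Markov property, the left side is a Borel function of $(X_r,r)$. As $h\to0$, the right side converges to $\zeta_r$ in $L^2(\mathrm dr\otimes\PP)$. Hence $\zeta_r=\mathbf z(X_r,r)$ for some Borel $\mathbf z$.

Let $\mathbf f$ be a smooth, compactly supported vector field, and take $\bb_2=\bb_1+\alpha\bs\mathbf f$ with $\alpha>0$. The law of $Y$ is obtained from that of $X$ by the weight
\[
Z_\alpha=\exp\Big(\alpha\int_s^t\mathbf f(X_r,r)\cdot\mathrm dW_r-\frac{\alpha^2}2\int_s^t|\mathbf f(X_r,r)|^2\dd r\Big).
\]
So (c) gives $\E[(Z_\alpha-1)\psi(X_t)]\le H\smax\alpha\,\big(\E[Z_\alpha\int_s^t|\mathbf f(X_r,r)|^2\dd r]\big)^{1/2}$. As $\alpha\to0$, the quotient $(Z_\alpha-1)/\alpha$ converges in $L^2$ to $\int_s^t\mathbf f\cdot\mathrm dW$. It\^o's isometry yields
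\[
\E\int_s^t(\mathbf f\cdot\mathbf z)(X_r,r)\dd r\le H\smax\Big(\E\int_s^t|\mathbf f(X_r,r)|^2\dd r\Big)^{1/2}.
\]
Such $\mathbf f$ are dense in $L^2$ of the occupation measure of $(X_r,r)$. Therefore $\Var\psi(X_t)=\E\int_s^t|\zeta|^2\dd r\le\smax^2H^2$. Truncation extends this to unbounded $\psi$.
\end{proof}

Because the rate in Theorem \ref{thm:elliptic} is explicit, even the boundedness of the fluctuations can be relaxed. Let $V_*(\ell)$ be defined as $V_*$, using only the laws $P_{s,t}(x)$ with $t-s\le\ell$.

\begin{corollary}[A gap for fluctuations]
Suppose $\bs\bs^\top\succeq\smin^2I$ with $\smin>0$, and $c>0$. If $\liminf_{\ell\to\infty}V_*(\ell)/\log\ell<\smin^2/c$, then (d) holds and $V_*<\infty$.
\end{corollary}
\begin{proof}
There are $\alpha\in(0,1)$ and arbitrarily large $\ell$ such that Theorem \ref{thm:elliptic} applies on every interval of length $\ell$ with $\beta=\alpha\log\ell$. Then $L_1\le C\sqrt{\log\ell}$ and $\lambda\ell\ge c\,\ell^{1-\alpha}/(C\log^4\ell)$. Fix one such $\ell$ with $L_1e^{-\lambda\ell}\le1/2$. Every $P_{s,s+\ell}$ then halves $\W_1$. Iterate, use \eqref{eq:sync} on the remaining piece of time, and apply Lemma \ref{lem:tele} to get (d). Theorem \ref{thm:iff} gives $V_*<\infty$.
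\end{proof}

The criterion is also stable under bounded changes of drift, with no smallness condition.

\begin{corollary}[Bounded perturbations]\label{cor:pert}
Let $\bb_0$ be another drift satisfying Assumption \ref{ass}, and suppose its dynamics, with the same $\bs$, satisfies (d) with constants $L,\lambda$. If $|\bb_1-\bb_0|\le M$ for some $M>0$, then the dynamics of $\bb_1$ has
\[
V_*\le CD^2,\qquad D=\frac{\smax L}{\sqrt{2\lambda}}+\frac{LM}\lambda .
\]
Hence it satisfies (d) as soon as it has a steering triple with $\kappa>0$.
\end{corollary}
\begin{proof}
Let $\nu_1,\nu_0$ be corresponding transition laws of $\bb_1,\bb_0$. Property (d) for $\bb_0$ gives $\W_1(\nu_0,\nu_1)\le LM/\lambda$. For $1$-Lipschitz $\psi$, Theorem \ref{thm:iff} gives $\sd_{\nu_0}\psi\le\smax L/\sqrt{2\lambda}$. Hence $\int|\psi-m|\dd\nu_1\le D$, where $m=\nu_0(\psi)$.

Let $\nu_1(S)=1/2$, $R=4D$ and $q=1-\nu_1(S^R)\le1/2$. Taking $\psi=\min\{\dist(\cdot,S),R\}$ gives $D\ge\frac12|m|+q|R-m|\ge qR$. So $q\le1/4$, and the dynamics of $\bb_1$ is $(4D,1/2)$-non-splitting. Apply Theorem \ref{thm:split}.
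\end{proof}

\subsection{Sharpness of the constants}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\bs=\sqrt2$ and $c=1$, so that $V=2\beta$.
\begin{enumerate}
\item For every $\beta>0$, there are a drift and a horizon $T$ with $V_*=2\beta$ for which \eqref{eq:WUP} forces $k(T)\ge\sqrt{1+2\beta}$.
\item For every $\beta\ge9/2$, there is a time-independent drift with $V_*\le2\beta$ on $[0,\infty)$ with the following property. If \eqref{eq:WUP} holds for all $T$ with $k(t)=Le^{-\lambda t}$, for some $L$ and some $p\ge1$, then $\lambda\le C\sqrt\beta\,e^{-\beta}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, take $\bb_1(x)=x$ and $e^{2T}=1+2\beta$. The transition laws are Gaussian, $V_*=e^{2T}-1$, and $P_{0,T}(y)$ is the translate of $P_{0,T}(x)$ by $e^T(y-x)$.

For the second part, let $r=\sqrt{2\beta-5}\ge2$ and $\chi_a(x)=\max\{-a,\min\{x,a\}\}$. Take
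\[
\bb_1(x)=-r^2x+(r^2+1)\chi_r(x).
\]
This drift equals $x$ on $[-r,r]$ and has slope $-r^2$ outside, so Assumption \ref{ass} holds with $c=1$. By variation of constants, $X^{s,x}_t$ is a Gaussian variable of variance at most $r^{-2}$ plus a term bounded by $r+1/r$. Hence $V_*\le(r+2/r)^2\le r^2+5=2\beta$.

The semigroup $P_t$ is reversible with respect to an even probability measure $\mu$. Its density has Gaussian tails and is proportional to $e^{x^2/2}$ on $[-r,r]$. The function $\psi=\chi_1$ has mean zero, and its Rayleigh quotient satisfies
\[
\mathcal R=\frac{\mu(\psi'^2)}{\mu(\psi^2)}\le\frac{e^{1/2}}{\int_{r-1/r}^re^{x^2/2}\dd x}\le r\,e^{3/2-r^2/2}\le C\sqrt\beta\,e^{-\beta}.
\]
The spectral theorem and Jensen's inequality give $\Var_\mu(P_t\psi)\ge e^{-2\mathcal Rt}\mu(\psi^2)$. On the other hand, \eqref{eq:WUP} for point masses and $\bb_2=\bb_1$ gives $\Lip(P_t\psi)\le Le^{-\lambda t}$. Thus $\Var_\mu(P_t\psi)\le L^2e^{-2\lambda t}\mu(x^2)$. Letting $t\to\infty$ shows $\lambda\le\mathcal R$.
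\end{proof}

\begin{remark}
Take $d$ independent copies of this double well. The $\W_2$ contraction of Theorem \ref{thm:elliptic} passes to products, so (d) holds with constants independent of $d$. By Corollary \ref{cor:pert}, this remains true after adding any time-dependent, non-gradient interaction whose Euclidean norm and Lipschitz constant are bounded independently of $d$. The product drift expands pairs of points at distance $2r\sqrt d$, so the radius beyond which it is dissipative grows with the dimension.
\end{remark}

\section{Population-level error bounds for score-based generative models}\label{sec:sgm}

Let $\pi$ have a finite second moment, and let $\eta^\pi(t)$ be its evolution under $\mathrm dx_t=-x_t\dd t+\sqrt2\dd W_t$. Write $\gamma=\mathcal N(0,I_d)$ and fix an early stopping time $\epsilon>0$. Given a Borel, locally bounded score model $\mathbf s_\theta$, the sampler is
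\[
\mathrm dX_t=\big(X_t+2\mathbf s_\theta(X_t,T-t)\big)\dd t+\sqrt2\dd W_t,\qquad X_0\sim\gamma .
\]
Let $m(T)$ be the law of $X_T$, and let
\[
\mathcal J=\int_0^T\big\|\mathbf s_\theta(\cdot,t)-\nabla\log\eta^\pi(\epsilon+t)\big\|^2_{L^2(\eta^\pi(\epsilon+t))}\dd t
\]
be the explicit score matching error.

\begin{corollary}
Suppose $\mathbf s_\theta$ is $A$-Lipschitz in $x$, and let $V$ bound the fluctuation of the sampler. Take $\lambda,L_1,L_2$ from Theorem \ref{thm:elliptic}, with $\smin=\smax=\sqrt2$ and $\beta=(1+2A)V/2$. Then, for $p=1,2$,
\[
\W_p(\eta^\pi(\epsilon),m(T))\le L_p\Big(e^{-T}\W_p(\pi,\gamma)+2\sqrt{\min\{T,(2\lambda)^{-1}\}\,\mathcal J}\Big).
\]
\end{corollary}
\begin{proof}
The reversed process $Y_t=x_{\epsilon+T-t}$ has drift $\bb_2=x+2\nabla\log\eta^\pi(\epsilon+T-t)$ \cite{An}. Hence $\int_0^Te_2^2\dd t=4\mathcal J$. Synchronous coupling gives $\W_p(\eta^\pi(\epsilon+T),\gamma)\le e^{-T}\W_p(\pi,\gamma)$. Apply Theorem \ref{thm:elliptic} with $c=1+2A$, and then Cauchy--Schwarz.
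\end{proof}

The factor $e^{(1+2A)T}$ of \cite[Theorem 3]{CKZ} is thus replaced by $L_1=4\sqrt{3+(1+2A)V}$. For example, consider the parametrization $\mathbf s_\theta=-x/(1-e^{-2(\epsilon+t)})+\mathbf v_\theta$ used in \cite{CKZ}, and suppose $|\mathbf v_\theta|\le M$. By variation of constants, $X^{s,x}_t$ is a Gaussian vector with covariance at most $I_d$ plus a vector of norm at most $2M$. So one may take $V=(1+2M)^2$ for every $T$, $d$ and $A$.

\section{Conclusion}\label{sec:concl}

For dynamics that can be steered through their noise, the long-time response to model error is governed by the variance of Lipschitz observables. Bounded variance is necessary and sufficient for a horizon-free WUP bound, and it determines the worst-case forgetting rate up to a polynomial factor.

When $\bs\equiv0$, the fluctuation vanishes and our theorem adds nothing to deterministic stability estimates. We have not determined the optimal power of $\beta$ in the rate, and we do not claim that $L_2$ is optimal. We also do not know whether \eqref{eq:L} with $\kappa>0$ and $V_*<\infty$ imply a dimension-free $\W_2$ bound for degenerate noise.

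\end{document}
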